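# Truth-Tracking from Linear Inequalities: An Exponential Cost of Darwiche–Pearl Belief Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning and lexicographic revision can identify in the limit every learnable epistemic space. We ask how often they must be surprised on the way, that is, how often they must observe something they did not already believe. We study the problem of locating $d$ real parameters from true linear inequalities. For every prior plausibility order on the parameter space, and every revision method obeying the first Darwiche–Pearl postulate, the worst-case number of surprises before the data reach a small resolution $\varepsilon$ is $\Omega(2^d d\log(1/\varepsilon))$. An unrestricted learner needs only $O(d\log(1/\varepsilon))$. The factor $2^d$ is sharp for conditioning on a random prior hidden from the source of the data, and a suitable fixed prior achieves $2^{O(d)}\log^2(1/\varepsilon)$. The separation persists in finite negation-closed spaces. For example, a comparative probability on $n$ outcomes can be learned with $O(n^3)$ surprises, whereas these revision methods need $2^{\Omega(\sqrt n)}$ in the worst case. Without the first postulate, the AGM postulates and the other three Darwiche–Pearl postulates cost at most a factor of two over these unrestricted learners.

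*Keywords*: Belief Revision, Formal Learning Theory, Truth-tracking, Mind Changes, Mistake Bounds

## Introduction

A learner who finds the truth eventually may still be wrong a great many times before she does. A theory of rational belief change should therefore be tested twice: on whether it reaches the truth, and on how many corrections it needs to get there.

Belief revision passes the first test. Baltag, Gierasimczuk, and Smets [3] consider an agent who orders the possible worlds by plausibility and revises the order as observations arrive. They show that, with a suitable prior, conditioning and lexicographic revision identify every space that any method identifies. The result extends to general inductive problems [4]. It suggests that any weakness of these methods can be repaired by choosing a better prior.

In this paper we show that no prior repairs them on the second test, already for one of the simplest kinds of empirical inquiry. A world is a vector of $d$ parameters, and an observation is a linear inequality. We call an observation a *surprise* if the agent did not believe it beforehand, so that both a wrong prediction and a suspended judgement count. A learner who conjectures the centre of the remaining possibilities is rarely surprised. We prove that a belief-revising agent can be surprised about $2^d$ times as often. The prior may be any total preorder on the space, well-founded or not. The only assumption on the revision method is the first postulate of Darwiche and Pearl [9]: an observation does not reorder the worlds in which it is true.

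The reason is geometric. Suppose that $s$ is the most plausible world in a ball with centre $x$, and that the actual world is near the reflection $2x-s$. A simple way of choosing the data then forces the agent to conjecture $s$ at some stage. The map $x\mapsto 2x-s$ multiplies volumes by $2^d$. Hence, on average, about $2^d$ conjectures are forced at each scale of distance.

The learning power of belief revision has been studied by Kelly, Schulte, and Hendricks [14], Kelly [13], and Martin and Osherson [18], and recently for minimal revision in [2]. Their central concern is whether convergence occurs. Our measure of cost is Littlestone's mistake bound [15], and the efficient learners we compare with are classical [17, 20]. Orders also appear in recent work on prediction. Lu [16] uses them to characterize prediction with finitely many mistakes, and Zhang [23] studies fixed priority orders on finite classes in terms of the Littlestone dimension. Topological arguments give exponential lower bounds for the related notion of list replicability on specially constructed classes [8], but for large-margin half-spaces that quantity is only linear in $d$ [5]. The closest relative of our argument is the computation showing that the Gabriel graph of random points has average degree about $2^d$ [10]. We are not aware of an earlier exponential lower bound for half-spaces that holds for all orders.

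## 1. Notation and basic definitions

### 1.1. Beliefs and surprises

We use the framework of [3].

**Definition 1.** An *epistemic space* $(S,\mathcal O)$ consists of a countable set of worlds and a countable family of subsets of $S$, the *observables*. It is *negation-closed* if $\mathcal O$ is closed under complements. For $D\subseteq\mathcal O$, let $S_D$ be the set of worlds lying in all members of $D$. We call $D$, and any finite sequence listing its members, *consistent* if $S_D\ne\emptyset$.

A *prior* is a total preorder $\preceq$ on $S$, with lower worlds more plausible. A *belief-revision method* takes a prior and a data sequence $\sigma$ to a set $S^\sigma\subseteq S$ with a total preorder $\preceq^\sigma$. On the empty sequence it returns $S$ and the prior. The agent *believes* $H$ after $\sigma$ if there is a *witness* $w\in S^\sigma$ such that every $u\preceq^\sigma w$ lies in $H$. When most plausible worlds exist, this says that they all lie in $H$.

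**Definition 2.** A belief-revision method satisfies **(C1)** if, for all $\sigma$ and all $H\in\mathcal O$, we have $S^{\sigma*H}\cap H=S^\sigma\cap H$, and the preorders $\preceq^{\sigma*H}$ and $\preceq^\sigma$ agree on this set.

Conditioning, `Cond`, deletes the worlds outside $H$. Lexicographic revision, `Lex`, places them behind the worlds in $H$. Minimal revision promotes only the best worlds in $H$. All three satisfy (C1). On consistent data `Cond` and `Lex` yield the same beliefs.

A *learner* assigns a conjecture in $S$ to each consistent data sequence, and believes the observables true at that conjecture. She is *data-retentive* if the conjecture satisfies all the data. She is *conservative* if a datum she believes leaves the conjecture unchanged. She is *set-driven* if the conjecture depends only on the set of data.

**Definition 3.** An entry of a data sequence is a *surprise*, for a learner or for a belief-revision method with a prior, if it was not believed just before it arrived.

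For a data-retentive and conservative learner, the surprises are exactly the mind changes.

### 1.2. Linear spaces

Throughout, $d\ge2$ and $0<\varepsilon\le 1/2$. We write $B(x,r)$ for the closed Euclidean ball and put $B=B(0,1)$. Volume is normalized so that $\operatorname{vol}B=1$. The *cube* is $[-1,1]^d$. A half-space serves as the name of the observable consisting of the worlds inside it.

Let $\mathcal O_N$ consist of the half-spaces $\{w:\langle a,w\rangle<b\}$ and their complements, where $a\ne0$ and $a_1,\dots,a_d,b$ are integers of absolute value at most $N$. An *$N$-face* is a maximal set of points of the cube that lie in the same members of $\mathcal O_N$. Every $N$-face contains a rational point.

**Definition 4.** The space $\mathbb L_d$ has as worlds the rational points of the cube, and as observables $\bigcup_N\mathcal O_N$. The finite space $\mathbb L_{d,N}$ has as worlds one point from each $N$-face, and as observables $\mathcal O_N$.

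Both spaces are negation-closed, and conditioning identifies them in the limit [3]. In $\mathbb L_d$ inquiry can continue to arbitrary precision, so we count surprises up to a given resolution.

**Definition 5.** A set or sequence of half-spaces is *$\varepsilon$-wide* if some ball $B(y,\varepsilon)\subseteq B$ is contained in all its members.

The following lemma says how precisely $\mathcal O_N$ can cut.

**Lemma 1.** *Let $N\ge4d^2$ and $\delta=4d^2/N$.*

1. *For every point $q$ of the cube and every unit vector $u$, there is $H(q,u)\in\mathcal O_N$ that excludes $q$ and contains every $w\in B$ with $\langle u,q-w\rangle\ge\delta$.*
2. *A subset of the cube that meets every $N$-face has a point within distance $\delta$ of each point of $B$.*

**Proof.** (1) Put $T=N/(2d)$ and obtain $a$ by rounding each coordinate of $Tu$ to a nearest integer. Then $a\ne0$ and $\sum_i|a_i|\le N$. Let $b=\lfloor\langle a,q\rangle\rfloor$. The half-space $\{w:\langle a,w\rangle<b\}$ belongs to $\mathcal O_N$ and excludes $q$. For $w$ as in the statement, $\langle a,q-w\rangle\ge T\delta-d=d\ge1$, so $\langle a,w\rangle<b$.

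(2) If $w\in B$ and $|q-w|\ge\delta$, then (1) with $u=(q-w)/|q-w|$ shows that $q$ and $w$ lie in different faces. ■

## 2. Learning without a plausibility order

We first record what unrestricted learners can do. The arguments are the standard ones for cutting-plane learning [17] and for the perceptron [20].

**Proposition 1.** *On $\mathbb L_d$:*

1. *some data-retentive, conservative learner has at most $3d\ln(\sqrt d/\varepsilon)$ surprises on every $\varepsilon$-wide sequence;*
2. *some learner has at most $2/\varepsilon^2$ surprises on every $\varepsilon$-wide sequence.*

**Proof.** (1) At the start, and after each surprise, conjecture the centroid of the part of the cube that satisfies the data. This is a rational point. If that part has no interior, conjecture any world in it. By Grünbaum's theorem [12], a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. So each surprise leaves at most a fraction $1-1/e$ of the volume available when the conjecture was made. A ball of radius $\varepsilon$ occupies at least a fraction $(\varepsilon/\sqrt d)^d$ of the cube, and the bound follows.

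(2) Start at $0$. When the conjecture $q$ is refuted by a half-space with inward unit normal $u$, move to $q+\varepsilon u$, project onto $B$, and round to a rational point of $B$ within distance $\varepsilon^2/8$. If the data contain $B(y,\varepsilon)\subseteq B$, then $\langle u,y-q\rangle\ge\varepsilon$. The move therefore lowers $|q-y|^2$ by at least $\varepsilon^2$. Projection does not raise it, and rounding raises it by at most $\varepsilon^2/2$. Initially it is at most $1$. ■

Both learners can be made to identify $\mathbb L_d$ in the limit as well, by switching to an enumeration of the worlds at the first surprise after the data cease to be $\varepsilon$-wide.

**Proposition 2.** *Suppose that the worlds of a space are the sign patterns of $h$ affine functions on a convex subset of $\mathbb R^d$, and that the observables are the strict and weak inequalities given by these functions. Then some data-retentive, conservative learner has at most $d(d+1)\ln(2h+1)$ surprises on every consistent sequence.*

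**Proof.** The largest possible number $F(h,d)$ of sign patterns satisfies $F(h,d)\le F(h-1,d)+2F(h-1,d-1)$. Hence $|S|\le\sum_{i\le d}2^i\binom hi\le(2h+1)^d$.

Represent each world by a point. By the centrepoint theorem [19], the convex hull of any finite nonempty set in $\mathbb R^d$ contains a point $z$ such that each half-space containing $z$ contains at least a fraction $1/(d+1)$ of the set. At the start, and after each surprise, take such a $z$ for the surviving representatives and conjecture its sign pattern. Each surprise removes at least that fraction, so there are at most $(d+1)\ln|S|$ surprises. ■

## 3. From belief-revision methods to selectors

We now isolate the one feature of belief revision that our lower bound uses. In choice theory it is known as the weak axiom of revealed preference.

**Definition 6.** Let $\mathcal F$ be a finite family of observables. A *selector* on $\mathcal F$ assigns a world $c(D)\in S_D$ to each consistent $D\subseteq\mathcal F$, in such a way that
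$$c(D)\in S_{D'}\ \text{ and }\ c(D')\in S_D\quad\Longrightarrow\quad c(D)=c(D').\tag{W}$$
A *chain of length $n$* is a sequence $D_0\subseteq\dots\subseteq D_n$ of consistent subsets of $\mathcal F$ with $c(D_i)\ne c(D_{i+1})$ for all $i<n$.

By (W), in a chain we have $c(D_i)\notin S_{D_{i+1}}$.

**Lemma 2.** *Fix an epistemic space, a prior, a belief-revision method satisfying (C1), and a finite family $\mathcal F$ of observables. There is a selector on $\mathcal F$ such that, for every chain $D_0\subseteq\dots\subseteq D_n$, some sequence of members of $D_n$ contains at least $n$ surprises.*

**Proof.** Say that $H$ is *believed given $D$* if there is a witness $w\in S_D$ such that every $u\in S_D$ with $u\preceq w$ lies in $H$. Choose a finite $P\subseteq S$ that meets $S_D$ for every consistent $D\subseteq\mathcal F$, and that contains a witness whenever some $H\in\mathcal F$ is believed given such a $D$. Order $P$ linearly by breaking the ties of $\preceq$, and let $c(D)$ be the first element of $P\cap S_D$. This is a selector. Moreover, $c(D)\in H$ whenever $H\in\mathcal F$ is believed given $D$.

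Given a chain, we present data in phases $0,\dots,n$. In phase $i$, as long as some member of $D_i$ is not believed, we present such a member. Every datum presented is a surprise, so we are done if some phase never ends.

Suppose that phase $i<n$ ends, and let $\sigma$ be the data so far. Pick $H\in D_{i+1}$ with $c(D_i)\notin H$. We claim that $H$ is not believed after $\sigma$. Otherwise $H$ and all members of $D_i$ are believed. As $\preceq^\sigma$ is total, they have a common witness $w$, and $w\in S_{D_i}$. All entries of $\sigma$ belong to $D_i$, so by (C1) the set $S_{D_i}$ is contained in $S^\sigma$ and still carries the prior order. Thus $w$ witnesses that $H$ is believed given $D_i$. This gives $c(D_i)\in H$, a contradiction.

Hence each of the phases $1,\dots,n$ contains a surprise. ■

## 4. The cost of convergence

Until the end of the proof of Theorem 1 we fix
$$N\ge 4^{d+1}d^2/\varepsilon^3,\qquad \delta=4d^2/N,\qquad g=4\sqrt d\,\delta/\varepsilon,$$
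and a countable subset $S$ of the cube that meets every $N$-face. These choices give
$$\delta\le\varepsilon,\qquad g+\delta\le5\sqrt d\,\varepsilon^2\,4^{-d}.\tag{1}$$
By Lemma 1, every $\varepsilon$-wide subset of $\mathcal O_N$ is consistent.

Let $c$ be a selector on $\mathcal O_N$. For use in Section 6 we allow $c$ to be drawn at random from the countable set of all such selectors. A fixed selector is a special case.

**Definition 7.** A *teacher* presents a finite increasing sequence of $\varepsilon$-wide subsets of $\mathcal O_N$. She may choose each set in the light of the worlds selected for the earlier ones. Let $M$ be the supremum, over all teachers, of the expected number of distinct worlds selected.

For $r\ge\varepsilon$ and $|x|\le1-r$, put
$$D(x,r)=\{H\in\mathcal O_N:B(x,r)\subseteq H\},\qquad s(x,r)=c(D(x,r)).$$
The map $(x,r)\mapsto D(x,r)$ takes finitely many values, each on a Borel set, so all sets measured below are measurable. By Lemma 1(1), a point at distance at least $r+\delta$ from $x$ is excluded by some member of $D(x,r)$. Therefore
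$$|s(x,r)-x|<r+\delta.\tag{2}$$
We call $x$ *clear for $r$* if $|s(x,r)-x|\le r-g$.

The next two lemmas locate $s(x,r)$. Unless $M$ is large, it is seldom extremely close to the boundary of the ball. On the other hand, it cannot be far from the boundary too often.

**Lemma 3.** *Let $R<1$, and let $I\subseteq[\varepsilon,R]$ be an interval of length $\ell>0$. For some $r\in I$, the expected fraction of $B(0,1-R)$ that is not clear for $r$ is at most $M(g+\delta)/\ell$.*

**Proof.** Fix $x\in B(0,1-R)$. As $r$ decreases through $I$, the sets $D(x,r)$ increase and remain $\varepsilon$-wide, so a teacher can present them. Hence $s(x,r)$ takes at most $M$ values on $I$, in expectation. If $s(x,r)=s$ and $x$ is not clear for $r$, then (2) gives
$$|s-x|-\delta<r<|s-x|+g.$$
So the radii for which $x$ is not clear have expected total length at most $M(g+\delta)$. Now average over $x$ and apply Fubini's theorem. ■

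**Lemma 4.** *Let $\varepsilon\le r<1$. For every selector, the set of $x\in B(0,1-r)$ with $|s(x,r)-x|\le r/(1+2/d)$ has volume at most $1/2$.*

**Proof.** Split this set into parts according to the value $s=s(x,r)$. Dilate each part about its own $s$ by the factor $\kappa=1+1/d$. No point moves by more than $r$, so the images lie in $B$.

Suppose that $y=s+\kappa(x-s)=s'+\kappa(x'-s')$, where $x$ and $x'$ belong to the parts of $s$ and $s'$. Then
$$|s'-x|\le|s'-y|+|y-x|\le(2\kappa-1)\,\frac r{1+2/d}=r.$$
So $s'\in B(x,r)$, and symmetrically $s\in B(x',r)$. By (W), $s=s'$. The images of different parts are thus disjoint, and the claim follows from $\kappa^d\ge2$. ■

We come to the main step. For each $y$ with $B(y,\varepsilon)\subseteq B$ we define a teacher $T_y$, who always cuts near the current conjecture and almost perpendicularly to the direction of $y$. She starts with the empty set. If the selected world $q$ satisfies $|q-y|<\varepsilon+\delta$, she stops. Otherwise she adds
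$$H(q,u),\qquad\text{where } u=(q-y)/|q-y|.$$
This half-space contains $B(y,\varepsilon)$, so her sets are $\varepsilon$-wide. It excludes $q$, so it is new. Since $\mathcal O_N$ is finite, she eventually stops.

**Lemma 5.** *Let $1\le\mu<2$ and $(2-\mu)r\ge2\varepsilon$. Let $x$ be clear for $r$, and put*
$$s=s(x,r),\qquad y=s+\mu(x-s).$$
*Then $B(y,\varepsilon)\subseteq B$, and $s$ is among the worlds selected against $T_y$.*

**Proof.** We have $|y-x|\le(\mu-1)r$, so $B(y,2\varepsilon)\subseteq B(x,r)\subseteq B$.

Suppose that $s$ satisfies the current set $D$, as it does at the start, and that $q=c(D)\ne s$. By (W), $q$ violates some member of $D(x,r)$, so $|q-x|>r$. In particular $|q-y|>2\varepsilon\ge\varepsilon+\delta$, and the teacher does not stop.

Expanding both sides in the vectors $q-s$ and $x-s$ verifies the identity
$$\langle q-y,\,q-s\rangle=\frac\mu2\Big(|q-x|^2-|s-x|^2\Big)+\Big(1-\frac\mu2\Big)|q-s|^2 .$$
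Since $x$ is clear, $g\le r$, and the right-hand side is at least
$$\tfrac12\big(r^2-(r-g)^2\big)\ge\tfrac12rg\ge2\sqrt d\,\delta.$$
Both $q$ and $y$ lie in the cube, so $|q-y|\le2\sqrt d$. Hence $\langle u,q-s\rangle\ge\delta$. As $s\in B(x,r)\subseteq B$, Lemma 1 gives $s\in H(q,u)$.

So until $s$ is selected, the teacher neither stops nor eliminates $s$. Since she does stop, $s$ is selected. ■

**Lemma 6.** *Let $1\le\mu<2$, and let $r_0,\dots,r_{J-1}<1$ satisfy $(2-\mu)r_j\ge2\varepsilon$. For each $j$ let $A_j\subseteq B(0,1-r_j)$ be a measurable set, possibly depending on $c$, of points clear for $r_j$. Suppose that the sets of distances $\{|s(x,r_j)-x|:x\in A_j\}$ are pairwise disjoint. Then*
$$M\ge\mu^d\sum_{j<J}\mathbb E\operatorname{vol}A_j .$$

**Proof.** For $s\in S$ put
$$Y_{s,j}=\{s+\mu(x-s):x\in A_j,\ s(x,r_j)=s\}.$$
These sets lie in $B$, and $\sum_s\operatorname{vol}Y_{s,j}=\mu^d\operatorname{vol}A_j$. For a fixed $s$ they are pairwise disjoint, because $|y-s|=\mu|x-s|$.

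By Lemma 5, the number of pairs $(s,j)$ with $y\in Y_{s,j}$ is therefore at most the number of distinct worlds selected against $T_y$, and it is zero if $T_y$ is undefined. For each $y\in B$ its expectation is at most $M$. Integrating over $B$ gives the claim. ■

**Theorem 1.** *For every selector on $\mathcal O_N$, fixed or random, with $N$ and $S$ as above:*

1. *if $\varepsilon\le(4d)^{-4}$, then $M\ge\frac1{72}\,2^d\,d\ln(1/\varepsilon)$;*
2. *if $\varepsilon\le1/64$, then $M\ge\frac12\,(2-8\sqrt\varepsilon)^d$.*

**Proof.** (1) We may assume that $M\le2^dd/(72\varepsilon)$, since otherwise we are done. Put
$$\mu=2-\frac1d,\qquad R=\frac1{8d},\qquad t_j=Re^{-3j/d},\qquad J=\Big\lfloor\frac d3\ln\frac1{16d^2\varepsilon}\Big\rfloor.$$
Then $t_J\ge2d\varepsilon$. The hypothesis gives $1/(16d^2\varepsilon)\ge\varepsilon^{-1/2}$ and $\frac d6\ln(1/\varepsilon)\ge2$. Since $\lfloor z\rfloor\ge\frac23z$ for $z\ge2$, we get $J\ge\frac d9\ln(1/\varepsilon)$.

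For $j<J$ the interval $[t_je^{-1/d},t_j]$ has length at least $t_j/(2d)\ge\varepsilon$. By Lemma 3 and (1), it contains a radius $r_j$ for which the expected fraction of $B(0,1-R)$ that is not clear is at most
$$\frac{M(g+\delta)}{\varepsilon}\le\frac{5\,d^{3/2}}{72\cdot2^d}\le\frac18 .$$

Let $A_j$ consist of the points $x\in B(0,1-R)$ that are clear for $r_j$ and satisfy $|s(x,r_j)-x|>r_j/(1+2/d)$. The ball $B(0,1-R)$ has volume at least $7/8$. By Lemma 4,
$$\mathbb E\operatorname{vol}A_j\ge\tfrac78-\tfrac18-\tfrac12=\tfrac14.$$

For $x\in A_j$ the distance $|s(x,r_j)-x|$ lies in $(t_{j+1},t_j]$, because $1+2/d\le e^{2/d}$. Also $(2-\mu)r_j\ge t_J/d\ge2\varepsilon$. Thus Lemma 6 applies. As $\mu^d\ge2^{d-1}$, it yields
$$M\ge2^dJ/8\ge\tfrac1{72}\,2^dd\ln(1/\varepsilon).$$

(2) We may assume that $M\le2^d$. Put $\eta=\sqrt{2\varepsilon}$ and $\mu=2-\eta$, and apply Lemma 3 with $I=[\eta,2\eta]$ and $R=2\eta$. By (1), $M(g+\delta)/\eta\le1/2$. So for some $r\in I$ the clear points of $B(0,1-2\eta)$ have expected volume at least $\frac12(1-2\eta)^d$. Since $(2-\mu)r\ge\eta^2=2\varepsilon$, Lemma 6 gives
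$$M\ge\tfrac12\big((2-\eta)(1-2\eta)\big)^d\ge\tfrac12(2-8\sqrt\varepsilon)^d.\qquad■$$

Our main result follows.

**Theorem 2.** *Take any prior on $\mathbb L_d$ and any belief-revision method satisfying (C1).*

1. *If $\varepsilon\le(4d)^{-4}$, some $\varepsilon$-wide sequence contains at least $\frac1{72}2^dd\ln(1/\varepsilon)-1$ surprises.*
2. *If $\varepsilon\le1/64$, some $\varepsilon$-wide sequence contains at least $\frac12(2-8\sqrt\varepsilon)^d-1$ surprises.*

*The same bounds hold for every learner that is data-retentive, conservative, and set-driven.*

**Proof.** Choose $N$ as above, and apply Theorem 1 to the selector that Lemma 2 provides for $\mathcal F=\mathcal O_N$. The selector is fixed, so some teacher makes it select $M$ distinct worlds. Her sequence of sets contains a chain of length at least $M-1$ whose last set is $\varepsilon$-wide. Lemma 2 turns this chain into the required sequence.

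A learner with the three properties is herself a selector. Indeed, if $c(D)\in S_{D'}$ and $c(D')\in S_D$, conservativity gives $c(D)=c(D\cup D')=c(D')$. Presenting the sets of a chain in order surprises her at least once at each step. ■

Part (2) gives an especially wide gap at constant resolution. For $\varepsilon=1/256$, belief revision needs at least $\frac12(3/2)^d-1$ surprises, while Proposition 1(2) gives a bound independent of $d$.

## 5. Finite spaces

In a finite space we can drop the resolution and count all surprises on all consistent sequences. The efficient learners below conjecture only worlds of the space that satisfy all the data, just as conditioning does.

**Theorem 3.** *Let $N\ge2^{24d}$. On $\mathbb L_{d,N}$, some data-retentive, conservative learner has $O(d^3\log N)$ surprises on every consistent sequence. For every prior and every belief-revision method satisfying (C1), some consistent sequence contains at least $\frac1{288}2^dd\ln N-1$ surprises.*

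**Proof.** The upper bound is Proposition 2 with $h\le(2N+1)^{d+1}$. For the lower bound put $\varepsilon=N^{-1/4}$. Then
$$1/\varepsilon\ge64^d\ge\max\{(4d)^4,\ 4^{d+1}d^2\}.$$
So the hypotheses of Theorem 1(1) hold, and we conclude by Lemma 2 as before. ■

The same phenomenon occurs when the observations are purely qualitative.

**Definition 8.** The *comparative probability space* $\mathbb P_n$ has as worlds the relations $\{(A,A'):\pi(A)\ge\pi(A')\}$ induced by probability distributions $\pi$ on $n$ outcomes. Its observables are the statements "$A$ is at least as probable as $A'$" and their negations.

**Theorem 4.** *On $\mathbb P_n$, some data-retentive, conservative learner has $O(n^3)$ surprises on every consistent sequence. For every prior and every belief-revision method satisfying (C1), some consistent sequence contains $2^{\Omega(\sqrt n)}$ surprises.*

**Proof.** The upper bound is Proposition 2, applied to the simplex with $h\le3^n$.

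For the lower bound we embed a linear space. Let $n$ be large, and let $d$ be maximal with $50d(d+1)\le n$. Put $N=2^{24d}$ and $m=25d$, so that $2^m>(d+1)N$. Choose distinct outcomes $e_{i,k}$ and $e'_{i,k}$ for $0\le i\le d$ and $0\le k<m$. Let $E$ be a finite set of observables stating that all other outcomes have probability zero and that, for all applicable indices,
$$\pi(e_{i,k})=\pi(e'_{i,k}),\qquad \pi(e_{i,k+1})=\pi(\{e_{i,k},e'_{i,k}\}),\qquad \pi(e_{i,0})\le\pi(e_{0,1}).$$
Under $E$ we have $\pi(e_{i,k})=2^kw_i$, with $w_0>0$ and $0\le w_i\le2w_0$. The coordinates $z_i=w_i/w_0-1$, for $1\le i\le d$, identify the distributions satisfying $E$ with the cube.

An inequality $\langle a,z\rangle<b$ from $\mathcal O_N$ becomes
$$\sum_{i=1}^d a_iw_i<\Big(b+\sum_{i=1}^da_i\Big)w_0 .$$
Its coefficients have absolute value less than $2^m$. Moving negative terms across and writing the coefficients in binary turns it into a comparison of two events. So, given $E$, each member of $\mathcal O_N$ is expressed by an observable of $\mathbb P_n$. Write $D^*$ for the set of observables expressing $D\subseteq\mathcal O_N$.

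Represent each world satisfying $E$ by one point of the cube. The representatives meet every $N$-face. If $c$ is the selector of Lemma 2 on all observables of $\mathbb P_n$, then $D\mapsto c(E\cup D^*)$ is a selector on $\mathcal O_N$. As in Theorem 3, it has a chain of length $2^{\Omega(d)}$. The corresponding sets $E\cup D^*$ form a chain for $c$, and Lemma 2 completes the proof. ■

## 6. What a good prior can achieve

We now show that the factor $2^d$ is the true price when the prior is drawn at random and kept hidden. Consider conditioning on $\mathbb L_d$ with a random prior of order type $\omega$. A teacher knows the distribution of the prior and sees the successive conjectures. She presents finitely many data, one at a time, keeping them $\varepsilon$-wide. Let $V(d,\varepsilon)$ be the infimum over such random priors of the supremum over teachers of the expected number of surprises.

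Both proofs in this section use a grid $G=B\cap\frac1n\mathbb Z^d$. As $n$ grows, $|G\cap K|/|G|$ tends to $\operatorname{vol}K$ uniformly over convex $K\subseteq B$, because the grid cells meeting the boundary of $K$ have total volume $O_d(1/n)$.

**Theorem 5.** *For $\varepsilon\le(4d)^{-4}$,*
$$\tfrac1{72}\,2^dd\ln(1/\varepsilon)-1\ \le\ V(d,\varepsilon)\ \le\ 2^{d+1}\big(d\ln(1/\varepsilon)+2\big).$$

**Proof.** The most plausible world satisfying $D\subseteq\mathcal O_N$ defines a random selector, and every change of conjecture is a surprise. So Theorem 1 gives the lower bound.

For the upper bound we use the parity argument of Doignon [11]. Choose $G$ so fine that each ball of radius $\varepsilon$ in $B$ contains at least a fraction $\varepsilon^d/2$ of it. Put $G$ first, in uniformly random order, followed by the other worlds.

Let $q_k$ be the $k$-th distinct conjecture, and let $G_k$ be the set of grid points satisfying the data when $q_k$ is first made. Permuting the points of $G_k$ in the prior changes no earlier conjecture. So, given the history that led to $G_k$, the point $q_k$ is uniform on $G_k$. Put
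$$f_k=\frac{|\{a\in G_k:2q_k-a\in G_k\}|}{2|G_k|},$$
and let $f_k=0$ if there is no $k$-th conjecture.

The grid has $2^d$ parity classes. By convexity, two points of $G_k$ in the same class have their midpoint in $G_k$. There are at least $|G_k|^2/2^d$ such ordered pairs. Hence
$$\mathbb Ef_k\ge2^{-d-1}\Pr[\text{there is a $k$-th conjecture}].$$

A half-space excluding $q_k$ excludes at least one of $a$ and $2q_k-a$. So $|G_{k+1}|\le(1-f_k)|G_k|$ whenever $q_k$ is refuted. The sum of the $f_k$ over the refuted conjectures is therefore at most $\ln(2/\varepsilon^d)$, and the last conjecture adds at most $1/2$. Taking expectations gives the bound. ■

A fixed prior, known to the teacher, can also achieve a single exponential in $d$.

**Theorem 6.** *For all $d$ and $\varepsilon$, there is a prior of order type $\omega$ on $\mathbb L_d$ with which `Cond` and `Lex` have at most $2^{O(d)}\ln^2(1/\varepsilon)$ surprises on every $\varepsilon$-wide sequence.*

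**Proof.** Let $\mathcal P$ be the family of intersections of at most $5^d$ open or closed half-spaces. Its VC dimension $v$ is $2^{O(d)}$ [6].

We first approximate convex sets by members of $\mathcal P$. Let $C$ be the unit ball of a norm. A maximal $1/2$-separated subset $F$ of the dual unit ball has at most $5^d$ elements, and
$$C\subseteq\{z:f(z)\le1\text{ for all }f\in F\}\subseteq2C.$$
Now let $K$ be a bounded convex set with nonempty interior. The average of $\operatorname{vol}(K\cap(2x-K))$ over $x\in K$ is $2^{-d}\operatorname{vol}K$ [22], so $K$ contains a centrally symmetric convex set of at least that volume. Also, $K$ lies in a translate of $K-K$, whose volume is at most $4^d\operatorname{vol}K$ [21]. Consequently $K$ contains a member of $\mathcal P$ of volume at least $4^{-d}\operatorname{vol}K$, and is contained in one of volume at most $8^d\operatorname{vol}K$.

Next we use the relative Vapnik–Chervonenkis inequalities [7, Theorem 5.1], in the following form. For an absolute constant $C_0$ and $k\ge2$ independent draws from a distribution $\nu$, the following holds with probability at least $1-k^{-2}$. For every $P\in\mathcal P$, each of $k\nu(P)$ and the number of draws in $P$ is at most twice the other plus $C_0v\ln k$.

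Let $k_*\ge2$ be the least power of two with $k_*\varepsilon^d>4^d(C_0v\ln k_*+2)$, and put $A=C_0v\ln k_*+2$. Then $\ln k_*=O(d\ln(1/\varepsilon))$. Let $\nu$ be uniform on a grid $G$ that approximates convex volumes to within $1/k_*$. Since $\sum_{i\ge1}4^{-i}<1$, there is a list of $k_*$ grid points with the following property. For $k=2,4,\dots,k_*$ and $P\in\mathcal P$, each of $k\operatorname{vol}(P\cap B)$ and the number of the first $k$ entries lying in $P$ is at most twice the other plus $A$.

Let the prior begin with this list, omitting repetitions, and continue with the other worlds. At any stage of an $\varepsilon$-wide sequence let $K$ be the part of $B$ satisfying the data. Suppose that $K$ contains none of the first $k$ entries, where $k\in\{2,4,\dots,k_*\}$. The inner approximation gives
$$\operatorname{vol}K\le4^dA/k.$$
As $\operatorname{vol}K\ge\varepsilon^d$, we have $k<k_*$. The outer approximation then shows that $K$ contains at most $5\cdot32^dA$ of the first $2k$ entries.

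So all conjectures come from the list, and at most $5\cdot32^dA$ of them have their first position in any block $(k,2k]$. Each surprise eliminates a conjecture. The total is at most
$$2+5\cdot32^dA\log_2k_*=2^{O(d)}\ln^2(1/\varepsilon).\qquad■$$

## 7. Giving up the first postulate

It remains to see which principle of revision is responsible. The AGM postulates [1] hold for a step with input $H$ when the new most plausible worlds are the previously most plausible worlds in $H$. The second Darwiche–Pearl postulate preserves the order outside $H$. The third and fourth say that a world in $H$ that was strictly, respectively weakly, ahead of a world outside $H$ remains so.

**Proposition 3.** *Let $L$ be a data-retentive, conservative learner on any epistemic space. There are a prior and a history-dependent revision method which, on consistent sequences, satisfy the AGM postulates and the second, third, and fourth Darwiche–Pearl postulates, and which have at most twice as many surprises as $L$.*

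**Proof.** Start with a well-order headed by the initial conjecture of $L$. On input $H$, apply `Lex`. Then, if the new conjecture of $L$ is not in first place, move it to second place. On other priors, or on inconsistent data, just apply `Lex`.

The first world is the best $H$-world of the previous order. The world that is moved lies in $H$. Hence the order outside $H$ is unchanged, and all worlds in $H$ precede all the others. This verifies the postulates.

The conjecture of $L$ is always first or second. If a datum surprises the method but not $L$, this conjecture moves to first place, and it stays there until $L$ is surprised. It also starts in first place. So each such surprise can be charged to a different earlier surprise of $L$. ■

The proposition applies to the learners of Propositions 1(1) and 2. Without (C1), the exponential bounds of Theorems 2, 3, and 4 therefore become polynomial.

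## 8. Conclusions and perspectives

We have compared belief revision with unrestricted learning on linear data. Conditioning and lexicographic revision are universal in the limit, but in the worst case no prior saves them, or any other method satisfying (C1), from a number of surprises exponential in the number of parameters. For conditioning on a hidden random prior we have found this number up to a constant factor, at small resolutions. The gap also occurs in finite spaces with positive and negative data, where convergence itself is never in doubt.

Our lower bounds concern adversarially chosen true data, and they count every failed prediction, however narrowly it fails. They also assume that the prior orders the worlds of the space itself. We have not determined whether an agent could do better by also ranking impossible worlds, which assign truth values to inequalities in ways that no parameter vector does. Two quantitative questions remain open as well. The first is whether a fixed prior can attain the base $2$ of Theorem 5. The second is whether comparative probability on $n$ outcomes requires $2^{\Omega(n)}$ surprises.
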